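# Optimal Resource Allocation under Bandit Observations When the Resources Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit whose activations consume resources that are replenished at constant rates. The controller knows neither the costs nor the rates, and never sees the stocks. It learns only that a requested activation has been refused, without being told which resource was short. For Normal rewards with known variances we construct a policy that attains, on every regular instance, the optimal $\log n$ regret constant of a controller who knows all costs. For almost every cost matrix with a binding resource, order $\log\log n$ refusals are necessary and sufficient. When one resource binds we find the exact coefficient: $1/\log(3/2)$ for two bandits and $1/\log((1+\sqrt3)/2)$ for three or more. One policy attains the regret constant and the refusal constant together. Over all regular cost matrices the optimal guarantee is of order $\log n/\log\log n$.

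## 1 Introduction

Consider a controller who activates one of $k$ bandits in each period. An activation earns a random reward with unknown mean and uses fixed amounts of $L$ resources. The resources arrive at constant rates and may be stored, and no stock may ever be negative. Burnetas, Kanavetas and Katehakis (2017, 2018) formulated this model and showed that a uniformly fast policy has regret at least $(M+o(1))\log n$, for an explicit constant $M$. Their policies are built from the exact costs and rates. An arbitrarily small error in these numbers can make such a policy infeasible or give it linear regret.

We ask what happens when the resource accounts are kept by someone else, who simply refuses any activation that cannot be paid for. Is $M$ still attainable, and how many refusals does it take? The question arises for a client of a service with undisclosed rate limits, or a device that cannot read its own energy store.

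There is a large literature on bandits with unknown costs. Logarithmic regret bounds are given by Flajolet and Jaillet (2015) for fixed budgets, by Kumar and Kleinberg (2022) for replenished resources, and by Elumar, Tekin and Yağan (2025) for a constraint at every period. In all of these, consumption is observed. Bei, Chen and Zhang (2013) solve linear programs with hidden constraints, using unrestricted queries and an oracle that names a violated constraint.

The closest results concern search with one-sided failures. Doubly logarithmic bounds appear in Karp et al. (2000) for congestion control, in Kleinberg and Leighton (2003) for pricing, and in Liu, Paes Leme and Schneider (2021) for contextual pricing. From this work we take the slow approach to a threshold from its safe side, and the use of volume to count failures. Steering stocks toward a target level follows Flajolet and Jaillet, and Kumar and Kleinberg.

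One difference from those search problems is that our controller cannot choose its queries freely. A query is its own vector of activation counts, which moves along an increasing lattice path. What a refusal can reveal therefore depends on Diophantine approximation. With one binding resource, a refusal near period $t$ can locate the stock to within about $t^{-1/2}$. With two bandits, the empty initial stock supplies a second, exact data point. The rate is then known to within $t^{-3/2}$, and the refusal times can grow as $t_{r+1}\approx t_r^{3/2}$.

A second difference is that learning the rewards interferes with learning the resources. A third bandit must be tried, and its unknown cost spoils the initial data point. The rate must then be found from two refusals, which gives $t_{r+1}\approx t_r\,t_{r-1}^{1/2}$. The number $(1+\sqrt3)/2$ is the positive root of $\rho^2=\rho+\frac12$.

Theorem 4 gives the lower bound for the refusals of every uniformly fast policy. We then construct a block policy, and Theorem 12 gives its regret and refusals. Section 4 treats penalized refusals and shows that "almost every" cannot be replaced by "every". The lemmas are proved in the appendix.

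## 2 Model Formulation

There are $k\ge2$ independent bandits. Bandit $i$ yields i.i.d. Normal rewards with unknown mean $\mu_i$ and known variance $\sigma_i^2>0$. It uses $c^i_j$ units of resource $j$, which arrives at rate $c^0_j$, for $j=1,\dots,L$. Put $a^i_j=c^0_j-c^i_j$, and let $a$ be the matrix with rows $a_j\in\mathbb R^k$. Its entries need not be rational.

Let $T(n)$ be the vector of activation counts after $n$ periods. The stock of resource $j$ is $a_j\cdot T(n)$, and it must be nonnegative for all $n$. As in the original model, bandit 1 is safe: $a^1_j>0$ for all $j$.

When the counts are $T$, we identify a *request* for bandit $i$ with the vector $Y=T+e_i$. It is accepted if $a_j\cdot Y\ge0$ for all $j$. Otherwise it is *refused*, nothing else is observed, and the controller requests a bandit not yet tried in that period. Let $F(n)$ be the number of refusals in the first $n$ periods.

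A *blind policy* may be randomized. It knows $k$, $L$, the variances and that bandit 1 is safe. It observes only rewards and answers to requests.

We write $\ell(y)=\sum_i y_i$, so a request $Y$ is made in period $\ell(Y)$. The norm $\|\cdot\|$ is the maximum norm.

### 2.1 Optimal Solution Under Known Parameters

The optimal reward rate is
$$z^*=\max_{x\in P(a)}\mu\cdot x,\qquad P(a)=\{x\ge0:\ \ell(x)=1,\ a_j\cdot x\ge0\ \text{ for all } j\}.$$
Let $\mathcal A$ be the open set of matrices with positive first column such that:

- the resource constraints define $L$ distinct facets of $P(a)$;
- exactly $k-1$ of the $k+L$ inequalities are tight at each vertex.

The first condition says that $L$ does not count redundant resources. The second holds almost everywhere. An instance $(a,\mu)$ is *regular* if $a\in\mathcal A$ and the optimal solution is unique.

A vertex is described by its support $b$ and its set $J$ of binding resources, with $|b|=|J|+1$. Its value $z$, dual prices $g_j$ and reduced costs $\phi_i$ are defined by
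$$\phi_i=z-\mu_i-\sum_{j\in J}g_ja^i_j,\qquad \phi_i=0\ \text{ for } i\in b.$$
At the optimal vertex of a regular instance, all $g_j$ with $j\in J$ and all $\phi_\alpha$ with $\alpha\notin b$ are positive. At every other vertex one of them is negative. We put $m=|J|$ and $N(y)=\sum_{\alpha\notin b}y_\alpha$.

## 3 Optimal Policies Under Hidden Resources

### 3.1 The Regret Function

For the optimal pair $(b,J)$, the regret is
$$R(n)=nz^*-E\,\mu\cdot T(n)=\sum_{\alpha\notin b}\phi_\alpha\,ET_\alpha(n)+\sum_{j\in J}g_j\,E[a_j\cdot T(n)].\tag{1}$$
A policy is *uniformly fast* (UF) at $a$ if $R(n)=o(n^\varepsilon)$ for every $\varepsilon>0$ and every $\mu$ with $(a,\mu)$ regular. Define
$$K_\alpha=\frac{\phi_\alpha^2}{2\sigma_\alpha^2},\qquad M=\sum_{\alpha\notin b}\frac{\phi_\alpha}{K_\alpha}.$$
The first assertion below is the bound of Burnetas et al. (2018), obtained by the method of Lai and Robbins (1985).

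**Lemma 1.** *Let $(a,\mu)$ be regular and let the policy be UF at $a$. Then $\liminf R(n)/\log n\ge M$. Moreover, almost surely, for all $j\in J$ and $\varepsilon>0$,*
$$a_j\cdot T(2^i)+N(T(2^i))=O(2^{\varepsilon i}),\qquad\text{and}\qquad N(T(n))\ge1\ \text{ for large } n \text{ if } |b|<k.\tag{2}$$

### 3.2 Lower Bound for the Refusals

Define
$$\Gamma=\begin{cases}1/\log\frac32,& m=1,\ k=2,\\[2pt] 1/\log\frac{1+\sqrt3}{2},& m=1,\ k\ge3,\\[2pt] m/\log2,&\text{otherwise.}\end{cases}$$

Fix a set $b$, a resource $j$, and a matrix $a^\circ$ with positive first column. Fix also the reward sequences and the randomization of the policy. Each request is then a function of the earlier answers.

Let $d=2$ if $|b|=2<k$, and $d=1$ otherwise. For $\theta\in[0,1]^d$, replace row $j$ of $a^\circ$ by the linear form
$$S_\theta(y)=a^\circ_j\cdot y+\theta_1\ell(y)+\theta_2N(y),$$
where $\theta_2=0$ if $d=1$. A request that another resource cannot meet is refused for every $\theta$ and leaves the counts unchanged. We disregard such requests, so here a refusal is one caused by $j$ alone.

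At any moment, the *cell* of $\theta$ is the convex set of parameters that would have given the same answers so far. Let $t_r$ be the period of the $r$-th refusal and $\mathcal C_r$ the cell just after it, with $\mathcal C_0=[0,1]^d$. For a cell $D$ define:

- $w_D(y)$, the length of the range of $S_{\theta'}(y)$ over $\theta'\in D$;
- $u(D)$, the length of the range of $\theta'_1$;
- $h(D)$, for $d=2$, the supremum of the lengths of chords parallel to the $\theta_2$ axis.

Place a *mark* at the start, just before and just after each request for a bandit outside $b$, just after each refusal, and at the end of each period $2^i$. Let $D_p$ be the cell at the $p$-th mark. It determines the list of requests that will be made before the next mark if none is refused. These requests have a common value of $N$, and their periods lie in $(n/2,n]$ for some power of two $n$.

Call a request in the list *informative* if both answers occur among the parameters in $D_p$ that accept all its predecessors. Put $\Sigma_p=\sum_Y1/w_{D_p}(Y)$, summed over the informative requests.

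**Lemma 2.** *For almost every $\theta$ there is $c>0$ such that, for all $p$ and $r$:*

1. *$\theta+cp^{-2}(D_p-D_p)\subset D_p$;*
2. *every cell of $\theta$ after refusal $r$ and before refusal $r+1$ has volume at least $c(r+1)^{-2}\operatorname{vol}\mathcal C_r>0$;*
3. *$|S_\theta(Y)|\ge cp^{-2}/\Sigma_p$ for every informative $Y$ in the $p$-th list.*

**Lemma 3.** *Let $|b|=2$. For almost every $\theta$ and every $\varepsilon>0$ there is $C$ such that, for all $p$ and $w$, the $p$-th list has at most $1+Cn^\varepsilon w/\sqrt{u(D_p)}$ informative requests with $w_{D_p}(Y)\le w$.*

**Theorem 4.** *Fix $\mu$ and a blind policy. For almost every $a$ such that $(a,\mu)$ is regular and the policy is UF at $a$,*
$$\liminf_{n\to\infty}\frac{F(n)}{\log\log n}\ge\Gamma\qquad\text{almost surely.}$$

**Proof.** Take $\theta$ as in Lemmas 2 and 3, and suppose its path satisfies (2). Put $u_r=u(\mathcal C_r)$, $h_r=h(\mathcal C_r)$ and $t=t_{r+1}$. Write $f\lesssim g$ if $f\le C_\varepsilon(r+1)^Ct^\varepsilon g$ for every $\varepsilon>0$. By (2), both $N$ and the number of marks up to refusal $r+1$ are $\lesssim1$.

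A planar convex set has area between $uh/2$ and $uh$. Hence, by Lemma 2(2), every cell $D$ between refusals $r$ and $r+1$ satisfies
$$u(D)\ge c(r+1)^{-2}u_r,\qquad h(D)\ge c(r+1)^{-2}h_r,$$
after reducing $c$. The first inequality also holds for $d=1$ and for all earlier cells.

*The next refusal cannot be late.* Let $n<t$ be a power of two, and let $D_p$ be the cell at the end of period $n$. Every parameter in $D_p$ has nonnegative stock. So Lemma 2(1) gives
$$S_\theta(T(n))\ge cp^{-2}w_{D_p}(T(n))\ge cp^{-2}\big(n\,u(D_p)-N(T(n))\big).$$
By (2), $nu_r\le C_\varepsilon(r+1)^Cn^\varepsilon$. Thus $t$ is finite and
$$t\,u_r\lesssim1.\tag{3}$$

Now let $D=D_p$ be the cell at the last mark before refusal $r+1$, with its list in $(n/2,n]$. A point of $D$ that answers every informative request as $\theta$ does belongs to $\mathcal C_{r+1}$.

*The case $d=1$.* Suppose there are $q$ informative requests. Each has $w_D(Y)\ge nu(D)/2$. Parts 1 and 3 of Lemma 2 then give $u_{r+1}\gtrsim u_r/(q+1)$. Since $q\le n\lesssim1/u_r$, we have
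$$u_{r+1}\gtrsim u_r^2.\tag{4}$$
If $k=|b|=2$, Lemma 3 with $w=nu(D)$ gives $q\lesssim u_r^{-1/2}$, so
$$u_{r+1}\gtrsim u_r^{3/2}.\tag{5}$$

*The case $d=2$.* For large $r$ the requests in the list have $N\ge1$, so $w_D(Y)\ge h(D)$. Order the informative requests by increasing width. By Lemma 3, for $q\ge2$ the $q$-th has reciprocal width at most $Cn^\varepsilon/((q-1)\sqrt{u(D)})$. Hence $\Sigma_p\lesssim h_r^{-1}+u_r^{-1/2}$. Moving $\theta$ along the $\theta_2$ axis and using parts 1 and 3 of Lemma 2, we get
$$h_{r+1}\gtrsim\min\{h_r,\sqrt{u_r}\}.\tag{6}$$

Next move $\theta$ by $\lambda(-N,t)$ with $\lambda>0$. This changes $S_\theta(Y')$ by $\lambda N(t-\ell(Y'))$ for each $Y'$ in the list. The change is zero at the refused request $Y$ and nonnegative at its predecessors. So the new point lies in $\mathcal C_{r+1}$ as long as it lies in $D$.

The area of $D$ is at most its longest chord in any given direction times its width across that direction. Thus $D-D$ contains $\lambda(-N,t)$ for $\lambda=\operatorname{vol}D/(2w_D(Y))$. By (3), $w_D(Y)\le tu_r+N\lesssim1$. Lemma 2(1) therefore gives
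$$u_{r+1}\gtrsim\operatorname{vol}D\gtrsim u_rh_r.\tag{7}$$

*Solving the recursions.* Put $U_r=\log(1/u_r)$ and $H_r=\log(1/h_r)$. By (3), (6) and (7), for every $\varepsilon>0$,
$$U_{r+1}\le(1+\varepsilon)U_r+H_r+O(\log r),$$
$$H_{r+1}\le\max\{H_r,U_r/2\}+\varepsilon U_r+O(\log r).$$
Let $\rho=(1+\sqrt3)/2$, so that $(\rho-1)\rho=1/2$, and let $\rho'>\rho$. For small $\varepsilon$, induction gives $U_r\le A\rho'^r$ and $H_r\le(\rho-1)A\rho'^r$ for some $A$. Likewise (4) and (5) give $U_r\le A\rho'^r$ for every $\rho'>2$ and every $\rho'>3/2$, respectively.

By (3), $\log t_{r+1}=O(\rho'^r)$. So resource $j$ alone causes at least $\log\log n/\log\rho'-O(1)$ refusals by period $n$.

This holds for every $a^\circ$ and every realization. By Fubini's theorem, for almost every $a$ it is almost surely true that (2) implies this bound. Lemma 1 supplies (2) for each $j\in J$. The refusals counted for different $j$ are distinct, so we may sum over $J$. $\square$

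### 3.3 Blocks and Block Based Policies

From now on we choose units so that $a^1_j=1$. To *follow a segment* with increment $v\ge0$ means to request bandit $i$ each time $sv_i$ reaches a positive integer, as $s$ goes from 0 to 1. Each request is within distance 1 of the segment.

**Lemma 5.** *Assign an open neighborhood $\mathcal U(\bar a)$ to each $\bar a\in\mathcal A$. There is a procedure that ignores rewards and, for every $a\in\mathcal A$, stops in finite time with an $\bar a$ such that $a\in\mathcal U(\bar a)$, up to the order of the rows.*

We take $\mathcal U=\mathcal U(\bar a)$ to be a ball of small radius $\eta=\eta(\bar a)$. Its members have the same pairs $(b,J)$ as $\bar a$. By nondegeneracy there are constants $B,c,C>0$, depending only on $\bar a$, with the following properties. For $a,a'\in\mathcal U$ and a vertex $x$ of $P(a)$ with pair $(b,J)$:

- $\sum_i|a^i_j|\le B$ for every $j$;
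- $x_i\ge c$ for $i\in b$, and $a'_j\cdot x\ge c$ for $j\notin J$;
- each $j\in J$ has fixed bandits $i^+,i^-\in b$ with $a_j^{i^+}\ge c$ and $a_j^{i^-}\le-c$;
- the map $y\mapsto(\ell(y),a_Jy,y_{b^c})$ has an inverse of norm at most $C$, and hence
$$\|y-\ell(y)x\|\le C\big(\|a_Jy\|+\|y_{b^c}\|\big).\tag{8}$$

Let $V$ be the set of matrices in $\mathcal U$ consistent with all answers so far. For the pair $(b,J)$ in use, define the *uncertainties*
$$w_j(y)=\sup_{a',a''\in V}(a'_j-a''_j)\cdot y,\qquad w(y)=\max_{j\in J}w_j(y),$$
with $w=0$ if $J$ is empty. These seminorms never increase with time, and $w(y)\le C\operatorname{diam}(V)\|y\|\le C\eta\|y\|$.

Put $\kappa=1/(50kL)$. We choose, in this order and depending only on $\bar a$, a large integer $\Lambda$, the small radius $\eta$, a large $W_0$, and a large starting time $t_{\min}$. A block begun at time $t$ uses the level
$$W=W(t)=W_0+\sqrt{\log t}$$
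in all its parts. There are five kinds of block.

**Survey.** For each $j$ fix $k-1$ linearly independent points in the relative interior of facet $j$ of $P(\bar a)$. For each such point fix a $y$ with positive coordinates, slightly beyond it on the ray from $e_1$. A survey begun at time $t_0$ treats each $y$ in turn. At the current time $t$ it activates bandit 1 for $\Lambda t$ periods, and then follows the direction $y$ until a refusal. It ends with $t_0$ activations of bandit 1.

**Lemma 6.** *A survey lasts at most $Ct_0$ periods and has $L(k-1)$ refusals. After it, $\operatorname{diam}V\le C/t_0$, and all counts and stocks are at least $t_0$.*

**Move.** A move has a *load* $f$, which is an integer vector in $[0,W]^{b^c}$, and a *target* $s\in[5W,6W]^J$. The defaults are $f=0$ and $s=5W\mathbf 1$. Choose $\hat a\in V$, with vertex $\hat x$, and solve
$$\ell(v)=0,\qquad v_{b^c}=f,\qquad \hat a_J(T+v)=s.$$
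Follow the segment with increment $v+\Lambda(\|v\|+W)\hat x$.

**Reading of $j\in J$.** First make a move with no load, and keep its $\hat a$. At the current time $t$, a *sweep* is a list of at most $t/\log^3t$ requests for bandits in $b$ such that every partial sum $v$ of their unit vectors satisfies
$$w(v)\le\kappa W,\qquad \|\hat a_Jv+\zeta e_j\|\le\kappa W\ \text{ for some }\zeta\in[0,10W],\tag{9}$$
with $\zeta=10W$ for the full sum. Thus a sweep drains resource $j$ and keeps the other binding stocks nearly fixed.

The *resolution* of a sweep is the least $\delta$ such that, for every $a'\in V$, the first request $Y$ refused under $a'$ has $a'_j\cdot Y\ge-\delta$. Always $\delta\le B$. Use a sweep of least resolution, stop at the first refusal $Y$, and activate $i^+$ for $\Lambda$ periods. Afterwards,
$$-\delta\le a'_j\cdot Y<0\qquad\text{for all }a'\in V.\tag{10}$$

**Calibration.** Read each $j\in J$ once, with a common target.

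**Probe.** Make one calibration. Then, for each $i\in J$, make a pair of calibrations with targets $5W\mathbf 1$ and $5W\mathbf 1+We_i$. Finally, for each $\alpha\notin b$, make a pair of calibrations separated by a move with load $\lfloor W\rfloor e_\alpha$.

### 3.4 Asymptotically Optimal Block Policy

Let $n_1=1$ and $n_{\nu+1}=2^{n_\nu}$, and call $[n_\nu,n_{\nu+1})$ *era* $\nu$. Hats denote quantities computed from the current sample means and some $\hat a\in V$.

> **POLICY $\pi^0$**
>
> **Step 0.** Find $\bar a$ by Lemma 5. Activate bandit 1 until the time is at least $t_{\min}$.
>
> **Step 1 (start of a run).** Make a survey. Let $(b,J)$ be optimal for $(\hat a,\hat\mu)$. Make a move.
>
> **Step 2 (renewal).** Let $\nu$ be the current era. Make a probe. Define the *bundle*
> $$\beta_\alpha=\Big\lceil \nu\,\min_{\alpha'\notin b}\hat K_{\alpha'}\big/\hat K_\alpha\Big\rceil\in\{1,\dots,\nu\},\qquad\alpha\notin b,$$
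> with $\beta=\mathbf 1$ if some $\hat K_\alpha$ vanishes. By moves with unit loads, raise $T_{b^c}$ to the least integer multiple of $\beta$ that dominates it.
>
> **Step 3 (decision).** If era $\nu$ has ended, go to Step 2. Otherwise, at the current time $t$, call $\alpha\notin b$ *doubtful* if $\hat\phi_\alpha\le\sigma_\alpha\sqrt{2\log t/T_\alpha}$.
>
> (i) If some $\hat g_j\le0$, or some doubtful $\alpha$ has $T_\alpha\ge\log^2t$, go to Step 1.
>
> (ii) Otherwise make a move, with load $\beta$ if some bandit is doubtful and with no load if none is. Repeat Step 3.
>
> **Trigger.** After each unit-load move of Step 2 and each move of Step 3, make a calibration if $w(T)\ge W(t)$. Read first a resource with $w_j(T)=w(T)$.

**Remark 1.** Bundles keep the counts of all inferior bandits on one ray. Their unknown costs then act as a single unknown number. This is why the refusal constant is the same for every $k\ge3$.

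The next four lemmas concern a run begun at time $t_0$, after its first move. Its pair $(b,J)$ need not be optimal.

**Lemma 7.**

1. *Sweeps exist. Each reading has exactly one refusal, caused by the resource being read, and there are no other refusals.*
2. *Always $w(T)\le2W$, and $a'_j\cdot T\le9W$ for $a'\in V$ and $j\in J$. After a calibration, $w(T)\le4L\kappa W$. A move lasts at most $CW$ periods.*
3. *If every renewal and decision so far began by time $t$, then $N(T)\le Ct_0\log^3t$.*
4. *At time $t$, the vertex $x'$ of any $a'\in V$ has $w(x')\le C(\log^3t)/t$, and $T_i\ge\sqrt t$ for $i\in b$.*

**Lemma 8.** *After a probe, $\|a'_j-a_j\|\le C/W$ for all $a'\in V$ and $j\in J$.*

**Lemma 9.** *For almost every $a\in\mathcal A$ and every $\varepsilon>0$, each sweep used at a time $t\ge t(a,\varepsilon)$ has resolution at most $t^{-1/(m+1)+\varepsilon}$.*

**Lemma 10.** *At most $C\log t/\log\log t$ triggered calibrations begin in $[t,t^2]$. For almost every $a$, their number is at most a constant $C(a)$. Up to time $s$, a run spends at most $Cs/\log^2s$ periods in probes and triggered calibrations.*

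From here on, constants may depend on the instance.

**Lemma 11.** *On a regular instance there is almost surely a last run. It uses the optimal pair, and its starting time $t_*$ has finite expectation.*

**Theorem 12.** *On every regular instance, policy $\pi^0$ satisfies:*

1. *$R(n)/\log n\to M$;*
2. *$EF(n)=O(\log n/\log\log n)$, and $EF(n)=O(1)$ if $m=0$.*

*For almost every $a\in\mathcal A$, and every $\mu$ with $(a,\mu)$ regular, it also satisfies:*

3. *$EF(n)=O(\log\log n)$;*
4. *if $m=1$, then $\limsup F(n)/\log\log n\le\Gamma$ almost surely.*

**Proof.** *Parts 2 and 3.* There are at most $kt_*+C$ refusals up to the end of the last survey. Later refusals occur only in probes and triggered calibrations, and there are none if $m=0$. There is at most one probe per era, and there are $o(\log\log n)$ eras up to time $n$. Now sum the bounds of Lemma 10 over the intervals $[2^{2^i},2^{2^{i+1}}]$.

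*Part 1.* Put $X=\max_{\alpha\notin b}K_\alpha T_\alpha$, with $X=0$ if $b^c$ is empty. The binding stocks at time $n$ are at most $C(t_*+W(n))$. By (1) and Lemma 1, it suffices to show $EX(n)\le(1+o(1))\log n$. Before the last survey ends we have $X\le Ct_*$, so we consider the last run after its survey.

Fix a small $\varepsilon>0$. Let $Z$ be the last sample size at which some sample mean errs by more than $\varepsilon$. It has all moments.

Suppose $\alpha$ is doubtful at a decision at time $t\le n$. If $t>Z^2+C_\varepsilon$ and $T_\alpha>Z$, then $\hat\phi_\alpha\ge\phi_\alpha-C\varepsilon$ by Lemmas 7(4) and 8. Since also $T_\alpha\le t$, in all cases
$$K_\alpha T_\alpha\le Q:=(1+C\varepsilon)\log n+CZ^2+C_\varepsilon.$$

Define the distortion of a bundle by $\gamma=\max_\alpha K_\alpha\beta_\alpha/\min_\alpha K_\alpha\beta_\alpha$. At a decision, $T_{b^c}$ is a multiple of $\beta$, so a loaded move leaves $X\le\gamma Q+C\nu$. A renewal raises $X$ to at most $\gamma(X+CW)+C\nu$.

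Let $n$ lie in era $\nu$. By Lemma 7(3), before the renewals of eras $\nu-1$ and $\nu$ we have
$$X\le Ct_*\log^3n_{\nu-1}\le Ct_*(\log\log n)^3.$$
Let $\gamma,\gamma'$ be the distortions of these two renewals, taken as 1 if absent. Then
$$X(n)\le\gamma\gamma'\big(Q+Ct_*(\log\log n)^3+CW(n)\big).$$
Always $\gamma\gamma'\le C\nu^2$. After a probe every bandit has at least $\lfloor W\rfloor$ samples. So for large $n$ we have $\gamma\gamma'\le1+C\varepsilon$ unless $Z\ge W(n_{\nu-1})-1$, an event of probability $o(\nu^{-2})$. Hence $EX(n)\le(1+C\varepsilon)\log n+o(\log n)$. Let $\varepsilon\to0$.

*Part 4.* Let $J=\{j\}$, and consider a sufficiently late era of the last run. By Lemmas 7 and 10, a renewal begun at time $t$ ends before $2t$. It therefore contains a bounded number of refusals.

Let $Y_1,Y_2,\dots$ be the refused requests between this renewal and the next, and put $t_i=\ell(Y_i)$. By Lemma 9 and (10), both $|a_j\cdot Y_i|$ and the later values of $w(Y_i)$ are at most $\delta_i=t_i^{-1/2+\varepsilon}$.

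Let $T$ be the count vector that triggers refusal $i+1$. Suppose
$$T=\lambda Y_i+\lambda'Y_{i-1}+y,\qquad \ell(y)=0,\quad y_{b^c}=0.$$
Put $\xi=|\lambda|\delta_i+|\lambda'|\delta_{i-1}$. By (8), $w(y)\le C\eta|a_j\cdot y|\le C\eta(9W+\xi)$. Since $\eta$ is small, $W\le w(T)\le W/2+2\xi$. Thus
$$|\lambda|\delta_i+|\lambda'|\delta_{i-1}\ge1.\tag{11}$$

If $k=2$, take $\lambda=\ell(T)/t_i$ and $\lambda'=0$. Then (11) gives $t_{i+1}\ge t_i^{3/2-\varepsilon}$.

If $k\ge3$, the parts of $Y_{i-1},Y_i,T$ outside $b$ are $p_{i-1}\beta$, $p_i\beta$ and $p\beta$. Here $1\le p_{i-1}\le p_i\le p$. By Lemma 7(3), $p_i=t_i^{o(1)}$ and $p=t_{i+1}^{o(1)}$. Suppose that
$$t_i\ge t_{i-1}^{1+c_0}\tag{12}$$
for a fixed small $c_0>0$. The two equations for $\lambda,\lambda'$ have determinant $t_ip_{i-1}-t_{i-1}p_i\ge t_i/2$. Hence $|\lambda|,|\lambda'|\le2p\,t_{i+1}/t_i$, and (11) gives
$$(1+\varepsilon)\log t_{i+1}\ge\log t_i+(\tfrac12-\varepsilon)\log t_{i-1}.\tag{13}$$

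By Lemma 10, (12) holds for some bounded index $i$ if $c_0$ is small. We show that it then persists.

For almost every $a$, the Borel–Cantelli lemma gives $|a_j\cdot Y|\ge c\,\ell(Y)^{-k}$ for all nonzero $Y\in\mathbb N^k$. Take $\theta=\frac c2t_i^{-k-1}$ and replace row $j$ by $(a_j+\theta\mathbf 1)/(1+\theta)$. This changes no answer before refusal $i+1$, so the new matrix is in $V$ until then. Consequently $w(T)\ge\theta\ell(T)/4$, and the trigger forces $t_{i+1}\le t_i^{k+3}$.

Applying this to the previous index gives $\log t_{i-1}\ge(\log t_i)/(k+3)$. So for small $c_0$ and $\varepsilon$, (13) implies (12) at the next index.

Let $\rho=3/2$ if $k=2$, and $\rho=(1+\sqrt3)/2$ if $k\ge3$. For any $1<\rho'<\rho$ and small enough $\varepsilon$, we have shown $\log t_i\ge c\rho'^{\,i}\log t_1$. Each era thus contributes at most a constant plus its increment of $\log\log t$ divided by $\log\rho'$. Sum over the $o(\log\log n)$ eras and let $\rho'\to\rho$. $\square$

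## 4 Applications

### 4.1 A Penalty for Each Refusal

Suppose each refusal costs a fixed amount $\psi>0$. By Theorem 12, on every regular instance,
$$R(n)+\psi\,EF(n)=(M+o(1))\log n.$$
The policy does not depend on $\psi$. By Lemma 1, a controller who knows all costs and rates cannot obtain a smaller coefficient with a UF policy.

Theorems 4 and 12 also determine the least penalty. For each $\mu$ and almost every $a$ giving a regular instance with one binding resource, $\pi^0$ pays $(\psi\Gamma+o(1))\log\log n$ almost surely. No UF policy pays asymptotically less on a set of such matrices of positive measure. Numerically, $\Gamma\approx2.466$ for two bandits and $\Gamma\approx3.206$ for three or more.

### 4.2 Two Bandits and an Unknown Rate

Let $k=2$ and $L=1$, with costs 0 and 1, an unknown rate $\theta\in(0,1)$, and fixed means $\mu_2>\mu_1$. The regret is $(\mu_2-\mu_1)E[\theta n-T_2(n)]$. Already in this case, Theorem 12(2) cannot be improved.

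**Proposition 13.** *No blind policy has both $R(n)=O(\log n)$ and $EF(n)=o(\log n/\log\log n)$ for every $\theta$ in an open interval.*

**Proof.** Suppose one does. For fixed $n$, both $R(n)$ and $EF(n)$ are right-continuous step functions of $\theta$ with jumps at rationals. Apply Baire's theorem to the irrationals, and then use right continuity. This gives an open interval $I$ and a constant $C$ such that, for all $\theta\in I$,
$$R(n)\le C\log n\quad(n\ge2),\qquad EF(n)\le\frac{\log n}{4\log\log n}\quad(n\ge C).$$

Take a rational $\theta=p/q\in I$. For large $t$, the rate $\theta'=\theta+1/(qt)$ is in $I$. The two rates give the same answers before period $t$, and every request accepted under $\theta$ is accepted under $\theta'$.

Suppose $\theta$ gives no refusal in periods $t,\dots,st-1$. Then the two paths agree through period $st-1$, at which time the stock under $\theta'$ is at least $(s-1)/q$. Take $s=\lceil C'\log n\rceil$ with $C'$ large, and $st\le n$. The regret bound at $\theta'$ shows that this event has probability at most $1/2$.

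There are $(1+o(1))\log n/\log\log n$ disjoint intervals of this form. Hence $EF(n)\ge(\frac12-o(1))\log n/\log\log n$ at $\theta$, a contradiction. $\square$

## 5 Conclusions

Hiding all resource data leaves the optimal regret constant unchanged. For almost every cost matrix with a binding resource, the price is of order $\log\log n$ refusals, and we have found the exact coefficient when one resource binds. For $m\ge2$ binding resources we have determined the order and the lower coefficient $m/\log2$, but not the exact coefficient. The results concern regular instances with Normal rewards of known variance, and we make no claim about the computational cost of $\pi^0$.

## Appendix

**Proof of Lemma 1.** Fix $\alpha\notin b$, and obtain $\mu'$ by raising $\mu_\alpha$ by slightly more than $\phi_\alpha$. The unique optimum for $\mu'$ is an adjacent vertex $x'$ with $x'_\alpha>0$.

Let $G=\{T_\alpha(n)\ge nx'_\alpha/2\}$. The loss against the optimal rate is of order $n$ on $G$ under $\mu$, and on $G^c$ under $\mu'$. So $P(G)\to0$ and $P'(G^c)=o(n^{\varepsilon-1})$ for every $\varepsilon>0$. The change-of-measure inequality (Garivier, Ménard and Stoltz, 2019) states that
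$$ET_\alpha(n)\,\frac{(\mu'_\alpha-\mu_\alpha)^2}{2\sigma_\alpha^2}\ge\operatorname{kl}(P(G),P'(G)),$$
where kl is the Bernoulli relative entropy. Hence $\liminf ET_\alpha(n)/\log n\ge1/K_\alpha$, and (1) gives the regret bound.

The first part of (2) follows from (1), Markov's inequality and the Borel–Cantelli lemma. The event that $\alpha$ is never activated has the same probability under $\mu$ and $\mu'$. This probability is at most $P'(G^c)$ for every $n$, so it is zero. $\square$

**Proof of Lemma 2.** For fixed $p$ the possible cells $D_p$ are countably many and disjoint, and the same holds for $\mathcal C_r$. Almost no $\theta$ lies in a cell of volume zero. It suffices to show that each assertion fails, within any one cell, on a fraction $O(cp^{-2})$ or $O(c(r+1)^{-2})$ of its volume. We then sum over $p$ and $r$ and let $c\to0$.

(1) A convex set $D$ in dimension at most 2, with centroid $o$, satisfies $D-D\subset4(D-o)$. So the inclusion holds for $\theta\in o+(1-4cp^{-2})(D-o)$. This omits a fraction at most $8cp^{-2}$.

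(2) Within $\mathcal C_r$, the cells reached without a further refusal are nested. Every violating $\theta$ lies in the first of them whose volume is too small.

(3) By convexity, $\{|S_\theta(Y)|\le\delta\}$ occupies a fraction at most $4\delta/w_D(Y)$ of $D$. Take $\delta=cp^{-2}/\Sigma_p$ and sum over $Y$. $\square$

**Proof of Lemma 3.** There are $s+1$ vectors $v\in\mathbb N^b$ with $\ell(v)=s$. For each, the inequality $|S_\theta(v)|\le s^{-1-\varepsilon}$ confines $\theta_1$ to an interval of length $2s^{-2-\varepsilon}$. By Borel–Cantelli, almost every $\theta$ has a $c>0$ with
$$\ell(v)\,|S_\theta(v)|\ge c\,\ell(v)^{-\varepsilon}\qquad\text{for all nonzero }v\in\mathbb N^b.$$

Let $Y_1,\dots,Y_q$ be the requests in question, in time order. Put $v_i=Y_{i+1}-Y_i$ and $u=u(D_p)$. Then $u\sum_i\ell(v_i)=w_{D_p}(Y_q-Y_1)\le2w$.

Some $\theta'\in D_p$ accepts $Y_i$ and refuses $Y_{i+1}$. Thus $S_{\theta'}(v_i)<0$, and so $S_\theta(v_i)\le u\ell(v_i)$. The positive parts of the $S_\theta(v_i)$ therefore sum to at most $2w$.

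Each $S_{\theta'}(Y_i)$ changes sign as $\theta'$ ranges over $D_p$, so $|S_\theta(Y_i)|\le w$. Hence $\sum_iS_\theta(v_i)\ge-2w$, and $\sum_i|S_\theta(v_i)|\le6w$. By Cauchy–Schwarz,
$$(q-1)\sqrt{cn^{-\varepsilon}}\le\sum_i\sqrt{\ell(v_i)|S_\theta(v_i)|}\le\sqrt{12w^2/u}.\qquad\square$$

**Proof of Lemma 5.** Activate bandit 1 once, and list the rational points $y$ of the simplex, each infinitely often. A round begun at time $t$ activates bandit 1 for $t^2$ periods. It then follows the segment with increment $t^4y$, stopping at the first refusal.

If $y$ is interior to $P(a)$, late rounds for $y$ have no refusal, and their final frequency vectors tend to $y$. If $y\notin P(a)$, the normalized refused requests tend to the point where $[e_1,y]$ leaves $P(a)$. Every resource facet has such an exit point in its relative interior.

Let $a'$ be a limit of matrices consistent with more and more rounds, with rows scaled to norm 1. Every row of $a'$ is nonnegative on $P(a)$, and some row is nonpositive at each exit point. So for each of the $L$ facets, some row vanishes on that facet. Thus $a'$ equals $a$ up to the order and scale of its rows.

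By compactness, all consistent matrices eventually lie in $\mathcal U(a)$, up to order and scale. Stop at the first round at which they all lie in a single $\mathcal U(\bar a)$. $\square$

**Proof of Lemma 6.** Divided by $\Lambda t$, the path in direction $y$ is within $O(1/\Lambda)$ of the ray $e_1+sy$, $s\ge0$. This ray leaves the cone over $P(\bar a)$ transversally, at a multiple of the chosen point of facet $j$.

So for large $\Lambda$ and small $\eta$, the refusal $Y$ comes within $Ct$ periods, after at least $t$ activations of every bandit. It is caused by $j$ alone, and $Y/\ell(Y)$ is close to the chosen point.

Every $a'\in V$ thus has $|a'_j\cdot Y/\ell(Y)|\le B/t_0$ at $k-1$ points. Together with $e_1$, where $a'_j\cdot e_1=1$, these points form a basis with bounded inverse. Hence $\operatorname{diam}V\le C/t_0$. The final activations of bandit 1 give the bound on the stocks. $\square$

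**Proof of Lemma 7.** *Parts 1 and 2.* We argue by induction over the blocks, for all $a'\in V$ at once. After the first move, $\|T\|\le Ct_0$, so $w(T)\le C\le\kappa W$ by Lemma 6.

A later move has $\|v\|\le CW$. It lasts at most $CW$ periods and adds at most $C\eta W\le\kappa W$ to $w(T)$. By (9), a reading adds at most $3\kappa W$. By (10), a calibration leaves $w(T)\le B+3L\kappa W\le4L\kappa W$. The trigger therefore keeps $w(T)\le2W$.

For large $\Lambda$, the increment of a move is nonnegative. Along its segment the stocks are linear, start above $B$, and end above $B$. Indeed, the binding stocks end above $2W$ and the others increase. So nothing is refused in a move. By (8), a sweep and the activations of $i^+$ lower a nonbinding stock by at most $CW$. For large $\Lambda$ the preceding move has raised it by more.

At the start of a sweep, the binding stocks lie in $[3W-B,8W+B]$. By (9), those other than $j$ change by at most $2\kappa W$, while stock $j$ would end negative. So the sweep is refused, by $j$ alone. The activations of $i^+$ restore stock $j$ to at least $c\Lambda\ge B$. For large $W_0$, all binding stocks then lie in $[B,9W]$.

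For existence, let $d_j$ be supported on $b$, with $\ell(d_j)=0$ and $\hat a_Jd_j=e_j$. Following the segment with increment $\Lambda W\hat x-10Wd_j$ gives a sweep.

*Part 3.* Put $A=Ct_0+2\log^2t$ and $\bar T=\max_{\alpha\notin b}T_\alpha$. After the survey, $\bar T\le A$. The renewal of era $\nu$ raises $\bar T$ to at most $\nu(\bar T+A)$. A loaded decision leaves $\bar T\le\nu(\log^2t+1)$. By induction, $\bar T\le(\nu+1)!\,A$, and $(\nu+1)!\le C\log t$.

*Part 4.* By (8), $\|T-tx'\|\le C(W+N(T))\le Ct_0\log^3t$. Since $\operatorname{diam}V\le C/t_0$, we get $t\,w(x')\le2W+C\log^3t$. For $i\in b$ we also get $T_i\ge\max\{t_0,\ ct-Ct_0\log^3t\}\ge\sqrt t$. $\square$

**Proof of Lemma 8.** Let the probe begin at time $t$. After its first calibration, $w(T)\le8L\kappa W$ throughout. So at a refusal of $j$, each other binding stock is within $11L\kappa W$ of its target.

Fix $j$. For each pair of calibrations indexed by $i\in J\setminus\{j\}$ or by $\alpha\notin b$, let $\Delta$ be the difference of the two requests refused by $j$. There are $k-2$ such differences. Each has $\ell(\Delta)\le Ct/\log^3t$, and $|a'_j\cdot\Delta|\le B$ for all $a'\in V$.

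The vectors $\big((a_i\cdot\Delta)_{i\in J\setminus\{j\}},\Delta_{b^c}\big)/W$ form a matrix within $22L\kappa$ of the identity in each entry. Its inverse has norm at most 2.

For $a'\in V$ write
$$a'_j\cdot y=p\,\ell(y)+\sum_{i\in J}q_i\,a_i\cdot y+\sum_{\alpha\notin b}r_\alpha y_\alpha,$$
with bounded coefficients. Evaluating at the vertex of $a$ gives $|p|\le C(\log^3t)/t$, by Lemma 7(4). Evaluating at the differences $\Delta$ gives $q_i=O(1/W)$ for $i\ne j$, and $r_\alpha=O(1/W)$. Evaluating at $e_1$ gives $q_j=1+O(1/W)$. $\square$

**Proof of Lemma 9.** We may take $\varepsilon$ small. Schmidt (1964) proved that, for almost every $\xi\in\mathbb R^m$, the points $\xi,2\xi,\dots,q\xi$ modulo 1 have discrepancy $O(q^{-1}\log^{m+2}q)$.

Adding $\theta_j\mathbf 1$ to the rows $j\in J$ changes the first $m$ basic coordinates of the vertex $x$ by an invertible linear function of $\theta$. So for almost every $a$, Schmidt's bound applies to these coordinates at every vertex.

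Put $q=t^{m/(m+1)}$ and $\delta=t^{-1/(m+1)+\varepsilon/2}$. For large $t$, every $y\in\mathbb R^b$ has an $s\in[0,q]$ such that $y+sx$ is within $\delta$ of $\mathbb Z^b$. To see this, first add a multiple of $x$ that makes $\ell(y)$ an integer, and then use the discrepancy bound. By (8) and Lemma 7(4), $q\|\hat x-x\|\le\delta$.

We can therefore choose recursively $v_0=0$, $s_0=0$, and integer vectors
$$v_p=s_p\hat x-p\delta\,d_j+O(\delta),\qquad q\le s_p-s_{p-1}\le2q,\qquad p\le10W/\delta,$$
with $d_j$ as in the proof of Lemma 7. For every $a'\in V$,
$$|a'_j\cdot(v_p-v_{p-1})|\le2q\,w(\hat x)+C\delta\le C\delta.$$

Go from $v_{p-1}$ to $v_p$ as follows. Request $i^+$ exactly $\Lambda$ times, follow the segment to $v_p-\Lambda e_{i^-}$, and request $i^-$ exactly $\Lambda$ times. Since $c\Lambda\ge B$, stock $j$ on this path is never below the smaller of its values at $v_{p-1}$ and $v_p$. So the first refused request has stock at least $-C\delta$.

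The whole list has length $O(Wq/\delta)=O(Wt^{1-\varepsilon/2})$. Its partial sums have the form $s\hat x-p\delta d_j+O(1)$. Their uncertainty is at most $CWt^{-\varepsilon/2}\log^3t+C\eta W$. For large $t$, (9) holds, and the list is a sweep of resolution at most $C\delta$. $\square$

**Proof of Lemma 10.** Consider the triggered calibrations begun in $[t,t^2]$ that read $j$ first. Let $Y_1,Y_2,\dots$ be their first refused requests, and let $\delta$ bound the resolutions. Put
$$\mathcal K_r=\{y\in\mathbb R^k:\ \|y\|\le1,\ |y\cdot Y_i|\le\delta\ \text{ for } i\le r\}.$$
This symmetric convex body contains a cube of radius $\delta/(2t^2)$. By (10), it also contains all later differences $a'_j-a''_j$ of members of $V$.

Before the sweep that produces $Y_{r+1}$, we have $w_j(Y_{r+1})\ge W-2\kappa W\ge W/2$. So $\mathcal K_r$ contains a point $y$ with $y\cdot Y_{r+1}\ge W/2$. Compare the new slab with the double cone from $\pm y$ over the central section, which is the largest parallel section. This gives
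$$\operatorname{vol}\mathcal K_{r+1}\le\frac{2k\delta}{W(t)}\operatorname{vol}\mathcal K_r.$$
The number of these calibrations is therefore at most
$$\frac{k\log(2t^2/\delta)}{\log\big(W(t)/(2k\delta)\big)}.$$
Take $\delta=B$ for the first claim. For the second, Lemma 9 allows $\delta=t^{-1/(2k)}$ once $t$ is large.

Finally, at most $C\log s$ probes and triggered calibrations begin by time $s$, and each lasts at most $Cs/\log^3s$ periods. $\square$

**Proof of Lemma 11.** Fix a small $\varepsilon_0>0$, and let $\hat\mu_{i,s}$ be the mean of the first $s$ rewards of bandit $i$. Let $\tau$ be the least integer above a large constant $n_0(a,\mu)$ such that, for all $i$,
$$|\hat\mu_{i,s}-\mu_i|\le\varepsilon_0\quad(s\ge\log^2\tau),$$
$$\hat\mu_{i,s}+\sigma_i\sqrt{2\log\tau/s}\ge\mu_i-\varepsilon_0\quad(s\ge1).$$
Both conditions persist for larger $\tau$. Summing Normal tail bounds over $s$ gives $P(\tau>t)\le Ct^{-1}e^{-c\sqrt{\log t}}$. Hence $E[\tau\log^4\tau]<\infty$.

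A run begun after $\tau$ chooses the optimal pair, by Lemma 6. At any decision after $\tau$, Lemmas 7(4) and 8 show that $\hat g_j$ and $\hat\phi_\alpha+\hat\mu_\alpha$ are within $C\varepsilon_0$ of their true values.

If the pair is optimal, all $\hat g_j$ are then positive, and no $\alpha$ with $T_\alpha\ge\log^2t$ is doubtful. So the run does not end after $\tau$.

Suppose the run in progress at $\tau$ has another pair. If some $g_j<0$, it ends at the next decision. If some $\phi_\alpha<0$, then $\alpha$ is doubtful at every later decision. In either case, every decision after $\tau$ either ends the run or carries a load. By Lemmas 6, 7 and 10, any time $s$ in this run satisfies
$$s\le C\tau+C\tau\log^4s+Cs/\log^2s.$$
So the run ends by time $C\tau\log^4\tau$, and the next run is the last. Thus $t_*\le C\tau\log^4\tau$. $\square$
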